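# An elementary convergence proof for a recurrent network for compressive sampling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural circuit; Stability; Primal–dual dynamics

## Abstract

This paper gives a short proof of the main theorem of Leung, Sum and Constantinides: if the measurement matrix has full row rank, their Lagrange programming neural network (LPNN) for noiseless recovery converges from every initial state to the solution of the smoothed basis pursuit problem. One linear identity shows that the squared distance to the solution, which never increases, has a finite time integral. No Lyapunov theorem or invariance principle is needed. The same argument treats their network for noisy measurements, provided that the matrix has full row rank and the noise power is positive and below the power of the observation. In that case it gives local stability with an explicit ball of attraction.

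## 1. Introduction

An analog neural circuit solves an optimization problem by settling at an equilibrium that encodes the solution. The LPNN model [1] builds such a circuit from a Lagrange function. Leung, Sum and Constantinides [2] applied it to compressive sampling with a smoothed $l_1$-norm. Their main result [2, Theorem 2] is the global convergence of the noiseless network when the measurement matrix has full row rank. Later LPNN models avoid the smoothing by using different dynamics [3,4].

The network of [2] is an instance of the Arrow–Hurwicz–Uzawa flow [5]. It is classical that the squared distance $E$ to the equilibrium cannot increase along this flow. The difficulty is that $\dot E$ does not involve the error of the Lagrange neurons, so a further argument must show that this error vanishes too.

Several such arguments are known. In [2], the squared velocity is added to $E$ to obtain a strict Lyapunov function. In [6,7], LaSalle's invariance principle is applied. For strongly convex objectives, Qu and Li [8] add a weighted cross term to $E$. Also under strong convexity, Niederländer [9, Proposition 3.5] uses a separate estimate on the velocity to show that $E$ is integrable. His proof is the closest to the one below, and the two end in the same way.

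This paper obtains integrability directly. Let $x$ and $\lambda$ be the states of the variable and Lagrange neurons, and let $\Phi$ be the measurement matrix. We observe that *the sum of $\Phi^T\lambda-x$ and its time derivative depends on $x$ alone*. The classical estimate for $x$ therefore passes to $\lambda$ after one integration. The device is borrowed from control theory, where it underlies reduced-order observers [10] and stability proofs by output injection [11]. The contribution here is its use to shorten the convergence proof.

Section 2 recalls the recovery problems and the networks. Section 3 contains the proofs. Section 4 compares the main proof with earlier ones, and Section 5 is a summary.

## 2. Background

### 2.1. Compressive sampling

Let $\Phi\in\mathbb R^{m\times n}$ be the measurement matrix and let $b\in\mathbb R^m$ be the observation. We write $|\cdot|$ for the Euclidean norm. For a parameter $a>0$, the $l_1$-norm in basis pursuit [12] is replaced in [2] by

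$$f(x)=\frac1a\sum_{i=1}^n\ln\cosh(ax_i).$$

This function is strictly convex and tends to infinity with $|x|$. Its gradient is $\tanh(ax)$, taken componentwise. The noiseless recovery problem is

$$\min f(x)\quad\text{subject to}\quad \Phi x=b. \tag{1}$$

For measurement noise of variance $\sigma^2$, the problem is

$$\min f(x)\quad\text{subject to}\quad |b-\Phi x|^2\le m\sigma^2. \tag{2}$$

### 2.2. Lagrange programming neural networks

In an LPNN, the variable neurons descend the Lagrange function and the Lagrange neurons ascend it. The network of [2] for problem (1) has $\lambda\in\mathbb R^m$ and is given by

$$\dot x=-\tanh(ax)+\Phi^T\lambda,\qquad \dot\lambda=b-\Phi x. \tag{3}$$

The right-hand side is globally Lipschitz, so solutions exist for all $t\ge0$. The network for problem (2) has a scalar $\lambda$ and is given by

$$\dot x=-\tanh(ax)+2\lambda\Phi^T(b-\Phi x),\qquad \dot\lambda=|b-\Phi x|^2-m\sigma^2. \tag{4}$$

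We need one property of the activation. For any $x,x^*\in\mathbb R^n$, the mean value theorem in each coordinate gives

$$\tanh(ax)-\tanh(ax^*)=D\,(x-x^*), \tag{5}$$

where $D=D(x,x^*)$ is diagonal with entries in $(0,a]$. If $|x-x^*|\le R$, these entries are at least $c=a/\cosh^2\!\big(a(|x^*|+R)\big)>0$.

Below, $y\in L^2$ means that $\int_0^\infty|y(t)|^2dt<\infty$.

## 3. Convergence of the LPNNs for compressive sampling

### 3.1. Sparse signal

We first identify the limit, by the usual argument.

**Theorem 1.** *Let $\Phi$ have rank $m$. Then problem (1) has a unique solution $x^*$, and there is exactly one $\lambda^*$ such that*

$$\Phi^T\lambda^*=\tanh(ax^*). \tag{6}$$

**Proof.** The feasible set is a nonempty affine space. Since $f$ is strictly convex and tends to infinity, it has a unique minimizer $x^*$ there. The gradient $\tanh(ax^*)$ is orthogonal to $\ker\Phi$, so it lies in the range of $\Phi^T$. Finally, $\Phi^T$ is injective. □

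The next statement is the main theorem of [2].

**Theorem 2.** *Let $\Phi$ have rank $m$. Along every solution of (3), the distance from $(x(t),\lambda(t))$ to $(x^*,\lambda^*)$ is nonincreasing and tends to zero. In particular, $(x^*,\lambda^*)$ is globally asymptotically stable.*

**Proof.** Put $u=x-x^*$, $v=\lambda-\lambda^*$ and $E=|u|^2+|v|^2$. By (5), (6) and $\Phi x^*=b$,

$$\dot u=\Phi^Tv-Du,\qquad \dot v=-\Phi u.$$

Hence $\dot E=-2u^TDu\le0$. Thus $|u|\le R:=\sqrt{E(0)}$ for all time, so $\dot E\le-2c|u|^2$ and

$$\int_0^\infty|u|^2dt\le \frac{E(0)}{2c}. \tag{7}$$

Now put $w=\Phi^Tv-u$. In $w+\dot w$ the terms containing $v$ cancel:

$$w+\dot w=(D-I-\Phi^T\Phi)\,u. \tag{8}$$

Since $D$ is bounded, $w+\dot w\in L^2$. Expanding the square gives $|w|^2+\frac{d}{dt}|w|^2\le|w+\dot w|^2$. Therefore, for every $T$,

$$\int_0^T|w|^2dt\le|w(0)|^2+\int_0^T|w+\dot w|^2dt. \tag{9}$$

So $w\in L^2$. Then $\Phi^Tv=u+w\in L^2$, and $v\in L^2$ because $\Phi^T$ has a left inverse. Thus $E$ is integrable as well as nonincreasing, and

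$$E(t)\le\frac1t\int_0^\infty E(s)\,ds\longrightarrow0.\qquad\square$$

This completes the proof of the main theorem. The rest of the section shows what else the argument gives. The first consequence is an exponential rate on bounded sets of initial states. Rates of this kind are known for primal–dual flows [8,13], and the deduction below is a standard integral inequality [14].

**Corollary.** *Let $\Phi$ have rank $m$ and let $R>0$. There is a constant $K>0$, depending only on $R,a,\Phi,b$, such that every solution of (3) with $E(0)\le R^2$ satisfies $E(t)\le E(0)e^{1-t/K}$ for all $t\ge0$.*

**Proof.** Use the constant $c$ that belongs to this $R$. Since $|w(0)|^2$ is at most a fixed multiple of $E(0)$, (7)–(9) give $\int_0^\infty E\le KE(0)$ for some $K$ with the stated dependence. Restarting the solution at time $t$ gives

$$G(t):=\int_t^\infty E(s)\,ds\le KE(t)=-K\dot G(t).$$

Hence $G(t)\le KE(0)e^{-t/K}$. For $t\ge K$, monotonicity gives $KE(t)\le G(t-K)$, and the bound follows. For $t<K$, it follows from $E(t)\le E(0)$. □

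### 3.2. Noisy measurements

In this subsection, $(x^*,\lambda^*)$ refers to problem (2), with the multiplier scaled to match (4).

**Theorem 3.** *Let $\Phi$ have rank $m$ and let $0<m\sigma^2<|b|^2$. Then problem (2) has a unique solution $x^*$. The vector $p=2\Phi^T(b-\Phi x^*)$ is nonzero, and for some $\lambda^*>0$,*

$$|b-\Phi x^*|^2=m\sigma^2,\qquad \tanh(ax^*)=\lambda^*p. \tag{10}$$

**Proof.** The feasible set is nonempty, closed and convex, so $f$ has a unique minimizer $x^*$ on it. The origin is infeasible, so $\nabla f(x^*)=\tanh(ax^*)\ne0$. Hence $x^*$ is not an interior point, which gives the first equation.

It follows that $b-\Phi x^*\neq0$, and $p\ne0$ by the rank assumption. The vector $p$ is an inward normal to the feasible set at $x^*$. Lagrange's multiplier rule gives $\nabla f(x^*)=\lambda^*p$, where $\lambda^*\ne0$. Minimality gives $p^T\nabla f(x^*)\ge0$, so $\lambda^*>0$. □

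In [2, Theorem 5], local stability of this equilibrium is derived from the eigenvalues of the linearized network. The argument of Theorem 2 also yields a region of attraction.

**Theorem 4.** *Under the assumptions of Theorem 3, let a solution of (4) start at distance less than $2\lambda^*$ from $(x^*,\lambda^*)$. Then it exists for all $t\ge0$, and its distance to $(x^*,\lambda^*)$ is nonincreasing and tends to zero.*

**Proof.** Define $u,v,E$ as before. By (5) and (10),

$$\dot u=vp-(D+2\lambda\Phi^T\Phi)u,\qquad \dot v=-p^Tu+|\Phi u|^2.$$

Since $\lambda=\lambda^*+v$, we obtain

$$\dot E=-2u^TDu-2(2\lambda^*+v)|\Phi u|^2.$$

This is nonpositive as long as $E<(2\lambda^*)^2$. Hence $E$ never reaches that value, and the solution is bounded and exists for all time. Moreover $\dot E\le-2c|u|^2$, so $u\in L^2$.

For $w=vp-u$ we have

$$w+\dot w=(D-I+2\lambda\Phi^T\Phi)u+\big(|\Phi u|^2-p^Tu\big)p.$$

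Because the solution is bounded, the norm of the right-hand side is at most a constant times $|u|$. By (9), $w\in L^2$. Hence $vp=u+w\in L^2$, and $v\in L^2$ since $p\neq0$. So $E$ is integrable and nonincreasing, and it tends to zero. □

Some restriction on the initial state is necessary. For $\Phi=(1\;\;0)$, $b=2$ and $\sigma=1$, the solution of (2) is $x^*=(1,0)^T$. However, $x=(3,0)^T$, $\lambda=-\tfrac12\tanh(3a)$ is another equilibrium of (4).

### 3.3. Other activation functions

It is remarked in [2, Section 3.4] that other sigmoids with positive derivative may replace the hyperbolic tangent. For the noiseless network, the proof above extends to a class that contains all of them.

**Theorem 5.** *Let $\Phi$ have rank $m$. Let $\varphi:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $\varphi(0)=0$. Then Theorems 1 and 2 hold with $\varphi(x)$ in place of $\tanh(ax)$ and with $f(x)=\sum_i\int_0^{x_i}\varphi(s)\,ds$.*

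**Proof.** This $f$ is continuously differentiable, is strictly convex and tends to infinity, so the proof of Theorem 1 is unchanged.

Put $g=\varphi(x^*+u)-\varphi(x^*)$. Then $\dot E=-2u^Tg\le0$. Solutions exist locally by Peano's theorem, and they extend to all $t\ge0$ because they are bounded. Also $\int_0^\infty u^Tg\,dt\le E(0)/2$.

Identity (8) becomes $w+\dot w=g-u-\Phi^T\Phi u$. Together with (9) and $\Phi^Tv=u+w$, it gives a constant $C$, independent of $T$, such that

$$TE(T)\le\int_0^TE\,dt\le C+C\int_0^T\big(|u|^2+|g|^2\big)dt. \tag{11}$$

Fix $\varepsilon>0$. On the compact part of the ball $|u|^2\le E(0)$ where $|u|^2+|g|^2\ge\varepsilon$, the continuous function $u^Tg$ is positive. Hence, for some $M>0$, we have $|u|^2+|g|^2\le\varepsilon+Mu^Tg$ on the whole ball. Insert this in (11), divide by $T$ and let $T\to\infty$. We get $\lim E\le C\varepsilon$, and $\varepsilon$ was arbitrary. □

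## 4. Comparison with earlier proofs

All the proofs below use the derivative of $E$, either alone or as part of a larger function. The table lists what each needs in addition. The arguments of [8,9] assume strong convexity, and they apply to (3) after restriction to a bounded invariant set.

| Proof | Additional calculation | Passage to the limit |
|---|---|---|
| Leung et al. [2] | Derivative of the squared velocity, using the Hessian, and a case analysis for strict decrease | Lyapunov's global stability theorem |
| Invariance proof [6,7] | Largest invariant subset of $\{\dot E=0\}$ | LaSalle's principle |
| Qu and Li [8] | Choice of a weight, positivity of a quadratic form, and a Schur complement estimate | Linear differential inequality |
| Niederländer [9] | Dissipation inequality for the velocity, combined with that for $E$ | $E$ is monotone and integrable |
| Theorem 2 above | Identity (8) and the expansion of one square | $E$ is monotone and integrable |

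The invariance proof is the simplest earlier proof known to us. If LaSalle's principle is simply quoted, it takes fewer lines than any other in the table. However, that principle is exactly the step that turns $\dot E\le0$ into convergence. Its proof constructs the limit set of a trajectory and shows that the set is nonempty and attracts the trajectory. It then shows that $E$ is constant on the set, and that the set is invariant, using continuous dependence on initial states [15, Lemma 4.1 and Theorem 4.4]. Equations (8) and (9) replace all of these steps, and they also give a rate. It is in this sense, counting the whole argument, that the present proof is simpler.

Compared with [2,9], the proof needs no second dissipation law for the velocity. The function $|w|^2$ contains the cross term $v^T\Phi u$ used in [8]. Here that term sits inside a square from the start, so there is no weight to choose and no matrix inequality to verify.

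## 5. Conclusion

For a measurement matrix of full row rank, global convergence of the noiseless network of [2] follows from the classical distance estimate, one linear identity and one integration. The argument gives an exponential rate on bounded sets for the hyperbolic tangent. It gives convergence for every continuous, strictly increasing activation that vanishes at zero. If also $0<m\sigma^2<|b|^2$, it shows that the noisy network (4) converges from the open ball of radius $2\lambda^*$ about the optimal equilibrium. We have not determined the full region of attraction of that network.
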